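# Private Everlasting Prediction: Optimal Sample Size with an Empirical Risk Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private everlasting predictor receives one labelled sample and then classifies an endless stream of queries, while remaining differentially private with respect to both the sample and the queries. For a class of VC dimension $d$, error $\alpha$ and privacy level $\varepsilon$, Naor, Nissim, Stemmer and Yan built such a predictor from about $d^2/(\alpha\varepsilon^2)$ examples. They asked whether the sample size can be linear in $d$ and whether the running time can be polynomial.

We show that the optimal sample size over partial concept classes is $d/(\alpha\varepsilon^2)$, up to logarithmic factors, as soon as $d$ exceeds a polylogarithmic threshold. The upper bound holds for every $d$ and every class, total or partial. It is attained in polynomial time, given an oracle that returns only the minimal empirical error of a dataset. The lower bound shows that an endless stream costs a factor $1/\varepsilon$ more than a single query. It uses a partial class, and the optimal exponent of $\varepsilon$ for total classes is left open.

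## 1 Introduction

### 1.1 Motivation

Publishing a classifier under differential privacy can be impossible even when learning is easy. Thresholds on an infinite ordered set are the standard example [2]. Many applications do not need the classifier itself, but only a service that labels the points submitted by its users. Such a service should be trained once, run indefinitely, and protect its users as well as the individuals in its training set.

### 1.2 Problem

Naor, Nissim, Stemmer and Yan [21] formalized this task as *private everlasting prediction*. They showed that every class of VC dimension $d$ admits such a predictor with $\tilde O(d^2/(\alpha\varepsilon^2))$ labelled examples. Their predictor periodically retrains on past queries, after relabelling them by a procedure that enumerates all labellings allowed by the class. They left open whether the dependence on $d$ can be linear, and whether the construction can be made efficient.

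A third question concerns $\varepsilon$. One private prediction requires only about $d/(\alpha\varepsilon)$ examples [10], whereas the bounds of [21] and [22] all scale as $1/\varepsilon^2$. Is this extra factor necessary?

### 1.3 Contribution

We work with partial concept classes [1]. They include ordinary (total) classes, and also express assumptions on the data such as margins. Theorem 3 shows that the worst-case sample size is
$$
\frac{d}{\alpha\varepsilon^2}\tag{1.1}
$$
up to logarithmic factors.

The upper bound is attained by a single algorithm, which accesses the class only through the minimal empirical error of datasets and otherwise runs in polynomial time. It answers the first question of [21] and, relative to this oracle, the second one at the same time.

The lower bound requires $\delta\le\varepsilon^2$ and $d\ge C\log^2(d/(\alpha\varepsilon))$. It holds without any computational restriction, against a non-adaptive adversary, and for a stream no longer than the training sample.

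### 1.4 Related literature

Private prediction was introduced by Dwork and Feldman [10]. Streams of queries that are not themselves protected were studied in [3, 20], where the dependence on the dimension is $d^{3/2}$, and more recently in [23] for adversarial streams. With protected queries, the best general bound that we know of is that of [21]. Stemmer [22] obtained efficient predictors with linear dependence on the dimension for rectangles and decision stumps, and introduced robustness to poisoned queries. We keep from [21] the idea of retraining on a random subsample of the answered queries, which relies on privacy amplification [18]. We keep from [22] the use of summable failure probabilities.

Predicting with a difference of two perturbed empirical risks goes back to Cesa-Bianchi and Shamir [8]. Daskalakis and Golowich [9] showed that partial classes can be learned from risk values alone, without privacy. Blanc [4] showed that subsampling gives a small leakage on average over individuals. Our Lemma 2 instead bounds the influence of *every* individual, on average over queries.

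To turn this into differential privacy, we combine ideas from individual privacy accounting [13, 17], propose-test-release [11], and Lipschitz extensions by deletion [5, 19]. Errors are kept from compounding by Frank–Wolfe steps [14] with the random relabelling of [16].

The lower bound is a fingerprinting argument [6], in the form of a score attack [7]. As in [15], encryption limits what the algorithm can see.

### 1.5 Organization and notation

Section 2 gives the model. Section 3 studies a non-private predictor with small influences. Section 4 states the main theorem and describes the algorithm, and Section 5 discusses its limits. Proofs are in the appendix.

*Notation.* The letter $C$ denotes a numerical constant that may change from line to line. A *$\theta$-subset* of an index set contains each index independently with probability $\theta$. For a sequence $U$, we write $U_W$ for the subsequence indexed by $W$, $U_{-i}$ for $U$ without its $i$-th term, and $U+z$ for $U$ with $z$ appended. The Laplace distribution with scale $a$ is $\mathrm{Lap}(a)$.

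## 2 Setting and Problem Formalization

### 2.1 Partial Concept Classes

Let $\mathcal X$ be countable and let $\mathcal H\subset\{-1,+1,\star\}^{\mathcal X}$ be non-empty, where $\star$ means "undefined". The class is *total* if $\star$ never occurs. A set is shattered if each of its $\pm1$ labellings is produced by some $h\in\mathcal H$. We assume that no shattered set has more than $d\ge1$ points.

For a finite sequence $R$ of labelled points, put
$$
\Phi(R)=\max_{h\in\mathcal H}\#\{(x,y)\in R:\ h(x)=y\},
$$
where points are counted with multiplicity. The *oracle* returns $\Phi(R)$ on input $R$.

### 2.2 Objectives of the Predictor

A predictor receives $n\ge1$ labelled examples. In each round $t=1,2,\dots$, it then receives a query $x_t$ and returns a possibly randomized answer $\hat y_t\in\{\pm1\}$. Following [21, 22], we impose two requirements.

**Accuracy (Acc).** *Let $c\in\mathcal H$, and let $D$ be a distribution on $\{x:c(x)\ne\star\}$. Suppose that all points are drawn independently from $D$ and that the sample is labelled by $c$. Let $\mathrm{err}_t$ be the probability that $\hat y_t\ne c(x_t)$, given everything before round $t$. Then, with probability at least $1-\beta$, we have $\mathrm{err}_t\le\alpha$ for all $t$.*

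**Privacy (Priv).** *An adversary chooses the sample, then chooses the queries adaptively. At one position of its choice at most, either an example or a query, it submits two candidates. A secret bit $\chi$ selects the candidate given to the predictor. If this position is a query, its answer is withheld. For every finite horizon and every event $\mathcal E$ on the adversary's view,*
$$\mathbb P_\chi(\mathcal E)\le e^\varepsilon\,\mathbb P_{1-\chi}(\mathcal E)+\delta,\qquad\chi\in\{0,1\}.$$

Condition **(Priv)** must hold for all inputs, whether or not they are consistent with $\mathcal H$.

## 3 Warm-up: Prediction from Empirical Risk Values

### 3.1 A Smoothed Predictor

For a labelled sequence $R$, define
$$
f_R(x)=\Phi(R+(x,+1))-\Phi(R+(x,-1))\in\{-1,0,1\}.
$$
A *record* is either a labelled point or the empty symbol $\bot$. Given a sequence $U$ of records, form $R(U,\gamma,\pi)$ by keeping each non-empty record with probability $\gamma$ and flipping each kept label with probability $\pi$, all independently. Set
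$$
F_U^{\gamma,\pi}=\mathbb E f_{R(U,\gamma,\pi)},\qquad
F_U^\gamma=8\int_{1/8}^{1/4}F_U^{\gamma,\pi}\,d\pi,\qquad
\tilde F_U=2\int_0^{1/2}F_U^{1,\pi}\,d\pi .
$$
In the next two lemmas, sums run over the non-empty records $(x_i,y_i)$ of $U$.

**Lemma 1.** *Let $U$ have length at most $N$, where $N\ge2$, and let $c\in\mathcal H$ be defined at all the $x_i$. Then*
$$
\sum_i\big(1-c(x_i)F^\gamma_{U_{-i}}(x_i)\big)\le\frac{Cd\log^2N}{\gamma}+12\,\#\{i:y_i\ne c(x_i)\},\tag{3.1}
$$
$$
\sum_i y_i\big(c(x_i)-\tilde F_{U_{-i}}(x_i)\big)\le C\sqrt{dN}\log N.\tag{3.2}
$$

The normalized *influence* of a labelled point $z$ on a query $x$ is
$$I_z^\gamma(U,x)=\gamma^{-1}\big(F^\gamma_{U+z}(x)-F^\gamma_U(x)\big).$$

**Lemma 2.** *For every $U$ and every $z$, we have $|I^\gamma_z|\le1$ and*
$$
\sum_i I_z^\gamma(U_{-i},x_i)^2\le3/\gamma.\tag{3.3}
$$
*Moreover, if $W$ is a $\theta$-subset, then $F_U^{\gamma\theta}=\mathbb E_WF^\gamma_{U_W}$ and $I_z^{\gamma\theta}(U,x)=\mathbb E_WI_z^\gamma(U_W,x)$.*

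Both lemmas are proved in Appendix B. The reason behind (3.3) is a symmetry. The predictor is a first difference of $\Phi$, so the influence of $z$ on $x$ is a mixed second difference. It can therefore be read as the influence of $x$ on one bounded function attached to $z$, and a bounded function cannot be strongly correlated with many independent variables.

### 3.2 Smoothing versus Majority Votes

The following informal computation explains the rate (1.1). To renew a set of $N$ examples, a predictor must answer about $N$ queries. Privacy requires the squared effects of one example on these answers to sum to at most about $\varepsilon^2$.

Let $r\approx d/\alpha$. In a vote among $N/r$ classifiers, one example moves the score by $r/N$ on up to a fraction $\alpha$ of the queries. The sum is $\alpha r^2/N$, which leads to $N\approx d^2/(\alpha\varepsilon^2)$. For $F^\gamma$ with $\gamma=r/N$, Lemma 2 gives a sum of order $r/N$, which leads to $N\approx d/(\alpha\varepsilon^2)$.

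## 4 Optimal Private Everlasting Prediction

### 4.1 Main Results

**Theorem 3.** *There is a numerical constant $C$ such that the following holds for all $\alpha,\beta,\varepsilon,\delta\in(0,1]$ and all integers $d\ge1$.*

*Assume that $\alpha\le1/8$, $\beta\le1/10$, $\delta\le\varepsilon^2$ and $d\ge C\log^2(d/(\alpha\varepsilon))$. Then there is a partial class on a finite domain, of VC dimension at most $d$, for which every predictor satisfying **(Acc)** and **(Priv)** has*
$$
n\ge\frac{d}{C\,\alpha\varepsilon^2\log^2(d/(\alpha\varepsilon))}.
$$

*Conversely, without these assumptions, for every total or partial class of VC dimension at most $d$, the algorithm of Section 4.2 satisfies **(Acc)** and **(Priv)** with*
$$
n\le\frac{Cd}{\alpha\varepsilon^2}\log^C\Big(\frac{3d}{\alpha\beta\varepsilon\delta}\Big).
$$
*It produces its first $t$ answers in time polynomial in $n$ and $t$.*

An oracle call, an arithmetic operation and a uniform random draw each count as one step. The lower bound is proved in Appendix A and the upper bound in Appendix C.

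Two obstacles separate Section 3 from the upper bound.

First, Lemma 2 only controls queries that resemble the data, whereas an adversary may aim all its queries at one individual. The function `GROWTH` therefore monitors cumulative influences and removes overused records. It stops when a linear program indicates that too many removals would be needed.

Second, each retraining may multiply the error by a constant. With `GROWTH`, the training set grows doubly exponentially, so it reaches a large polynomial size while the error grows by only a polylogarithmic factor. The function `MAINTENANCE` then takes over. It needs more data, but its errors add up instead of multiplying.

### 4.2 Algorithm

**Main Algorithm**

**Inputs:** $d,\alpha,\beta,\varepsilon,\delta$, the oracle, and $n=N_0$ labelled examples.

**Internal constants:** for numerical constants $C_0,C_1$ chosen in Appendix C,
$$
L=\Big\lceil C_1\log\frac{3d}{\alpha\beta\varepsilon\delta}\Big\rceil,\quad q=\frac\varepsilon{60},\quad\ell=32L+1,\quad r=\frac{dL^{C_0}}\alpha,\quad N_*=\Big\lceil\frac{L^{20}r}{q^2}\Big\rceil.
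$$
Set $N_0=2N_*$ and $N_{j+1}=N_j^2/N_*$, up to the first index $j_*$ such that $N_{j_*}\ge N_*^{18}$. Set $N_{j+1}=2N_j$ for $j\ge j_*$.

**Step 1: thinning the sample.** For each example, toss a Bernoulli($q$) *retention coin*, and replace the example by $\bot$ if the coin is $0$. Call the result $S^{(0)}$.

**Step 2: answering and retraining.** For each stage $j=0,1,\dots$ and each round $t=1,\dots,N_{j+1}$ of this stage:

1. Receive $x_t$. Obtain a score $u_t\in[-1,1]$ from `GROWTH`$(S^{(j)})$ if $j<j_*$, and from `MAINTENANCE`$(S^{(j)})$ otherwise.
2. Draw $\ell$ independent signs with mean $u_t/2$. Let $y_t$ be twice their average, and answer $\hat y_t=\operatorname{sign}(y_t)$.
3. Toss a Bernoulli($q$) retention coin $B_t$. The $t$-th record of $S^{(j+1)}$ is $(x_t,y_t)$ if $B_t=1$, and $\bot$ otherwise.

**Function** `GROWTH`$(S)$

**Internal constants:** $N=N_j$, $m=N_{j+1}$, $k=56L$, $\theta=L^{-4}$, $\gamma=r/(\theta qN)$ and $b=Lqm/r$.

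Replace the labels in $S$ by their signs. With $W$ a $\theta$-subset of $\{1,\dots,N\}$, define
$$
\Delta_t(W,i)=\gamma^{-2}\big(F^\gamma_{S_W}(x_t)-F^\gamma_{S_{W\setminus\{i\}}}(x_t)\big)^2\in[0,1],\qquad
V_t(W)=\max_i\sum_{s\le t}B_s\Delta_s(W,i),
$$
$$
\Lambda_t(A)=\mathbb E_W\big[V_t(W)\mathbf 1_{W\cap A=\emptyset}\big],\qquad
\Lambda_t(A;i)=\mathbb E_W\big[V_t(W)\mathbf 1_{W\cap A=\emptyset,\ i\in W}\big],
$$
$$
\kappa_t=\min_{w\in[0,1]^N}\Big\{\|w\|_1+\frac1b\,\mathbb E_W\Big[V_t(W)\Big(1-\sum_{i\in W}w_i\Big)_+\Big]\Big\},
$$
$$
\bar F(A,x)=\mathbb E_W\big[F^\gamma_{S_W}(x)\,\big|\,W\cap A=\emptyset\big].
$$
A hat denotes a Monte Carlo estimate, computed with fresh randomness, whose error exceeds $1/m$ with probability at most $e^{-2L}$. Estimates of $\kappa_t$ and $\Lambda_t$ do not read the queries with $B_s=0$.

Start with $A=\emptyset$ and draw $\zeta_0\sim\mathrm{Lap}(4)$. In round $t$:

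1. Return as $u_t$ an unbiased estimate of $\bar F(A,x_t)$, with values in $[-1,1]$ and the precision above.
2. Once $B_t$ is tossed, draw $\zeta_t\sim\mathrm{Lap}(8)$. If $\hat\kappa_t+\zeta_t\ge30L+\zeta_0$, *stop*: all later scores of this stage are $0$.
3. While $\hat\Lambda_t(A)>5kb$, make a *pass*: add to $A$ every $i$ such that $\hat\Lambda_t(A;i)\ge\hat\Lambda_t(A)/(5k)$. At most $3k$ passes are allowed in the stage.

**Function** `MAINTENANCE`$(S)$

**Internal constants:** $J=\lfloor N_j^{1/6}\rfloor$ and $K=\lfloor N_j/J^2\rfloor$.

1. By position, take $K$ disjoint groups of records, each made of $J$ batches of $J$ records.
2. In each group, set $g_0=0$. For $a=1,\dots,J$:
   - Relabel each non-empty record $(x,y)$ of the $a$-th batch by an independent sign with mean $(y-g_{a-1}(x))/3$. Call the result $U$.
   - Draw $\pi$ uniformly in $[0,1/2]$. Set $h_a=f_{R(U,1,\pi)}$ and $g_a=g_{a-1}+J^{-1/2}(h_a-g_{a-1})$.

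   The group outputs $\bar g=J^{-1}\sum_{a=1}^Jg_{a-1}$.
3. In round $t$, return the average of $\bar g(x_t)$ over the $K$ groups.

## 5 Discussion

### 5.1 Total Classes

For total classes, the upper bound is optimal in $d$ and $\alpha$ up to logarithms, since non-private learning already requires of order $d/\alpha$ examples. Our lower bound in $\varepsilon$ relies on undefined labels, and we do not know whether it holds for some total class. It does show that any improvement must use totality.

### 5.2 Exponents and Poisoned Queries

The exponents of the logarithm and of the running time are large, and we have not tried to optimize them. Privacy holds for arbitrary queries, but accuracy is proved only for queries drawn from $D$, as in [21]. We do not claim the robustness to poisoning studied in [22].

## Appendix A. Proof of the Lower Bound

Put $n_0=d/(\alpha\varepsilon^2)$. We may assume that $n\le n_0$. Define
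$$
H=1+\log(16n_0),\quad M=\lceil400n_0^2\rceil,\quad t_0=\lceil32\log M\rceil+1,
$$
$$
d_0=\lceil2H\rceil t_0,\quad G=\lfloor d/d_0\rfloor,\quad\rho=8\alpha.
$$
Then $d_0=O(\log^2(d/(\alpha\varepsilon)))$, so the assumption on $d$ gives $G\ge d/(2d_0)$.

### A.1 A Class of Signed Graphs

The domain consists of a point $o$ and of all triples $(g,a,\sigma)$, with a *group* $g\in\{1,\dots,G\}$, an *index* $a\in\{1,\dots,M\}$ and *shares* $\sigma\in\mathbb Z_3^M$. Identify $\mathbb Z_3$ with $\{0,+1,-1\}$. For $a\ne a'$, the *link* between $(g,a,\sigma)$ and $(g,a',\sigma')$ is $\sigma_{a'}+\sigma'_a\in\mathbb Z_3$. The two points are *linked* if it is non-zero.

A partial concept $h$ belongs to $\mathcal H$ if $h(o)=+1$ and, within each group, the points at which $h$ is defined satisfy three conditions:

- their indices are distinct;
- whenever two of them are linked, their link equals the product of their labels;
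- no $d_0+1$ of them are pairwise unlinked.

A shattered set contains neither $o$ nor a linked pair. The VC dimension is therefore at most $Gd_0\le d$.

### A.2 A Random Instance

Let $\phi(v)=\frac12(1-|v|)_+^2$. Independently for each $(g,a)$, draw a uniform sign and a *depth* distributed as $\min(\mathrm{Exp}(1),H)$.

Consider two indices $a\ne a'$ of one group, with signs $y,y'$ and depths $v,v'$. Draw an indicator $E\sim\mathrm{Bernoulli}(\phi(v-v'))$. Then draw the two shares $\sigma_{a'},\sigma'_a$ uniformly, subject to their sum being $Eyy'$. Do this independently for all pairs, and set the diagonal shares to $0$. Either share of a pair, taken alone, is uniform and independent of all signs, depths and indicators.

This defines $GM$ points. Let $c$ label them by their signs, with $c(o)=+1$ and $c=\star$ elsewhere. Let $D$ give mass $\rho/(GM)$ to each of them and mass $1-\rho$ to $o$.

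Split $[0,H]$ into $\lceil2H\rceil$ intervals of length at most $1/2$. Two points of a group with depths in one interval are linked with probability at least $1/8$. If $c\notin\mathcal H$, some $t_0$ such points are pairwise unlinked. Hence
$$
\mathbb P(c\notin\mathcal H)\le GM^{t_0}e^{-t_0(t_0-1)/16}\le G/M\le1/400.
$$

Draw $x_1,\dots,x_{2n}$ from $D$, by choosing independently a group $g_t$ (with $g_t=0$ standing for $o$) and a uniform index $a_t$. The first $n$ points, labelled by $c$, form the sample, and the others are the queries. Write $y_t$, $v_t$ and $E_{st}$ for the corresponding labels, depths and indicators, with $v_t=0$ if $g_t=0$.

For $t>n$, **(Acc)** gives
$$\mathbb P(\hat y_t\ne y_t\mid g_t\ne0)\le\alpha/\rho+\beta+1/400.$$
The indices $a_t$ are distinct with probability at least $1-1/200$, independently of the groups and of the instance. **From now on, we condition on this event.** The conditional error is then at most $1/4$, so
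$$
\mathbb E[\hat y_ty_t\mid g_t\ne0]\ge1/2.\tag{A.1}
$$

### A.3 Accuracy Forces Correlation

For $s<t$ such that $g_s=g_t\ne0$ and $0<|v_t-v_s|<1$, set
$$
T_{st}=\frac{\phi'(v_t-v_s)\,\big(E_{st}-\phi(v_t-v_s)\big)}{\phi(v_t-v_s)\big(1-\phi(v_t-v_s)\big)}.
$$
Set $T_{st}=0$ otherwise. Given the groups, indices, signs and depths, these variables are independent and centred. Since $\phi'^2=2\phi\le1$, they satisfy $\mathbb ET_{st}^2\le4$ and $\mathbb E|T_{st}|\le2$ under the same conditioning. With $\omega(v)=(e^v-1)\mathbf 1_{v<H}$, define
$$
Z_s=-\sum_{t>\max(s,n)}\omega(v_t)\,\hat y_t\,y_t\,T_{st}.
$$

**Lemma 4.** $\sum_{s=1}^{2n}\mathbb EZ_s\ge3\rho n/8$.

**Proof.** Fix $t>n$. Let $\mu(v)$ be the mean of $\hat y_ty_t$ when $g_t\ne0$ and the depth $v_t$ is set to $v$.

If $x_t$ is linked to no earlier point, then $y_t$ is a uniform sign independent of the inputs received so far. When $v_t=H$, a link to $x_s$ requires $v_s>H-1$. Thus $\mu(H)\le2ne^{1-H}\le1/8$.

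Given the groups, indices, signs and mutual indicators of the first $t$ points, the law of these points does not depend on the depths. Hence $\mu(v)$ is an average of multilinear functions of the probabilities $\phi(v-v_s)$, where $s<t$ and $g_s=g_t$. It is Lipschitz, and differentiating each Bernoulli law gives, for almost every $v$,
$$
\mu'(v)=\sum_{s<t}\mathbb E[\hat y_ty_tT_{st}\mid g_t\ne0,\ v_t=v].
$$
The depth has density $e^{-v}$ on $[0,H)$. By (A.1),
$$
\frac38\le\mathbb E[\mu(v_t)\mid g_t\neq0]-\mu(H)=-\int_0^H(1-e^{-v})\mu'(v)\,dv=-\frac1\rho\sum_{s<t}\mathbb E\big[\omega(v_t)\hat y_ty_tT_{st}\big].
$$
Summing over $t$ proves the lemma. ∎

### A.4 Privacy Limits Correlation

Put $\nu=\rho n/G$.

**Lemma 5.** *For every $s$, $\ \mathbb EZ_s\le\rho\,(13\varepsilon\sqrt\nu+8\delta\nu)$.*

**Proof.** Define $Z'_s$ like $Z_s$, but with the answers of a run in which the $s$-th input is replaced by $o$, labelled $+1$ if $s\le n$. This run sees at most one share of each pair involving $x_s$. Given the groups, indices, signs and depths, its answers are therefore independent of $(E_{st})_t$. It follows that $\mathbb EZ_s'=0$ and
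$$
\mathbb E[Z_s'^2\mid g_s,v_s]\le\mathbf 1_{g_s\ne0}\;4\nu\int_{v_s-1}^{v_s+1}e^{2v}e^{-v}\,dv\le\mathbf 1_{g_s\ne0}\;10\nu e^{v_s}.
$$
Since $\mathbb E[e^{v_s/2}\mid g_s\ne0]\le2$, we get $\mathbb E|Z'_s|\le2\rho\sqrt{10\nu}$.

Both $|Z_s|$ and $|Z'_s|$ are at most $\bar Z=\sum_{t>\max(s,n)}\omega(v_t)|T_{st}|$. The same computation with first moments gives $\mathbb E\bar Z\le4\rho\nu$.

Now condition on the instance and on all the points. Then $Z_s$ is a fixed function of the answers after position $s$. Integrating **(Priv)** over the level sets of its positive and negative parts, and then removing the conditioning, gives
$$
\mathbb EZ_s\le\mathbb EZ'_s+(e^\varepsilon-1)\,\mathbb E|Z'_s|+2\delta\,\mathbb E\bar Z.
$$
The lemma follows from $e^\varepsilon-1\le2\varepsilon$. ∎

The two lemmas give $3/8\le26\varepsilon\sqrt\nu+16\delta\nu$. As $\delta\le\varepsilon^2$, this forces $\nu\ge10^{-4}\varepsilon^{-2}$. Hence $n\ge10^{-4}G/(8\alpha\varepsilon^2)$, which is the lower bound of Theorem 3.

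## Appendix B. Proofs for the Smoothed Predictor

### B.1 Proof of Lemma 1

We use the quasi-polynomial Sauer lemma of [1]: *on a set of at most $N$ points, a partial class of VC dimension at most $d$ admits a total class $\bar{\mathcal H}$ with $\log|\bar{\mathcal H}|\le Cd\log^2N$, such that each partial concept agrees, wherever it is defined, with some member of $\bar{\mathcal H}$.* Apply it to the points of $U$.

Let $R=R(U,\gamma,\pi)$, and let $\Phi_c(R)$ count the entries of $R$ that agree with $c$. Put $\Xi(\pi)=\mathbb E[\Phi(R)-\Phi_c(R)]\ge0$. Differentiating the law of each record in turn, as in the Margulis–Russo formula, gives
$$
\Xi'(\pi)=\gamma\sum_iy_i\big(c(x_i)-F^{\gamma,\pi}_{U_{-i}}(x_i)\big).\tag{B.1}
$$
Let $\xi_i$ be $0$ if record $i$ is dropped, $1$ if its label in $R$ disagrees with $c$, and $-1$ otherwise. Then
$$
\Phi(R)-\Phi_c(R)\le\max_{\bar h\in\bar{\mathcal H}}\ \sum_{i:\,\bar h(x_i)\ne c(x_i)}\xi_i.\tag{B.2}
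$$

**Proof of (3.1).** Let $Q=\#\{i:y_i\ne c(x_i)\}$ and take $\pi=1/4$. The $Q$ mislabelled records contribute at most $\gamma Q$ to the mean of (B.2). Every other record satisfies $\mathbb E3^{\xi_i}=1$. Bounding the maximum by a sum and using Jensen's inequality, we get $\Xi(1/4)\le\gamma Q+\log|\bar{\mathcal H}|$.

The $i$-th term in (B.1) equals $1-c(x_i)F^{\gamma,\pi}_{U_{-i}}(x_i)\in[0,2]$ if $y_i=c(x_i)$, and the opposite of this number otherwise. Averaging over $\pi\in[1/8,1/4]$ bounds the left side of (3.1) by $8\Xi(1/4)/\gamma+4Q$, as required.

**Proof of (3.2).** For $\gamma=1$ and $\pi=1/2$, the $\xi_i$ are independent uniform signs. The sub-Gaussian maximal inequality gives $\Xi(1/2)\le\sqrt{2N\log|\bar{\mathcal H}|}$. By (B.1), the left side of (3.2) is at most $2\Xi(1/2)$. ∎

### B.2 Proof of Lemma 2

Let $\bar z$ be $z$ with its label flipped, and set
$$
\Gamma_\pi(R)=(1-\pi)\Phi(R+z)+\pi\Phi(R+\bar z)-\Phi(R)\in[0,1].
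$$
Exchanging the two differences of $\Phi$ gives
$$
I_z^\gamma(U,x)=\mathbb E\big[\Gamma_\pi(R+(x,+1))-\Gamma_\pi(R+(x,-1))\big],\tag{B.3}
$$
where $\pi$ is uniform in $[1/8,1/4]$ and $R=R(U,\gamma,\pi)$. Hence $|I_z^\gamma|\le1$. The two thinning identities follow because $R(U_W,\gamma,\pi)$ has the law of $R(U,\gamma\theta,\pi)$.

Now fix $\pi$ and put
$$
T_i=\frac{\mathbf 1\{i\text{ is kept and not flipped}\}}{\gamma(1-\pi)}-\frac{\mathbf 1\{i\text{ is kept and flipped}\}}{\gamma\pi}.
$$
These variables are independent and centred, with variance $1/(\gamma\pi(1-\pi))\le10/\gamma$. By Bessel's inequality,
$$
\sum_i\mathbb E[\Gamma_\pi(R)T_i]^2\le\frac{10}\gamma\operatorname{Var}\Gamma_\pi(R)\le\frac3\gamma.
$$
By (B.3), the average of $\mathbb E[\Gamma_\pi(R)T_i]$ over $\pi$ is $y_iI^\gamma_z(U_{-i},x_i)$. Jensen's inequality gives (3.3). ∎

## Appendix C. Proof of the Upper Bound

### C.1 Outline of the Proof

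For privacy, we show that changing one retention coin costs a constant privacy loss. Since the coin equals $1$ only with probability $q$, this gives **(Priv)**. For accuracy, we show that the monitor of `GROWTH` is unlikely to act on random queries, and we track the error from stage to stage.

The constant $C_0$ is fixed in Section C.3, independently of $C_1$. We then take $C_1$ large, so that $L$ exceeds any prescribed numerical constant and $N_{j_*}\le N_*^{35}\le e^{L/10}$. Since $N_j=2^{2^j}N_*$ for $j\le j_*$, this also gives $j_*\le\log_2L$. In every growth stage,
$$
\gamma L\le1,\qquad\frac{qm}r\ge L,\qquad\frac{\gamma^2b}q=\frac{L^9r}{q^2N_*}\le L^{-11}.\tag{C.1}
$$
The sample size $n=2N_*$ is as announced. Throughout, $L_j=L+2\log N_j$.

### C.2 Privacy

Call a round of a growth stage *open* if the stage has not stopped by the end of this round. Call an estimate *accurate* if its error is at most $1/m$.

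**Lemma 6.** *Suppose that all estimates are accurate and that $\kappa_t\le k$ in every open round. Then the stage makes at most $2k$ passes, $|A|\le24k^2L$, and $\Lambda_t(A)\le6kb$ at the end of every open round $t$.*

**Proof.** Let $w$ attain $\kappa_t$ in the last open round. Since $V_t$ is non-decreasing in $t$, every open round satisfies
$$\|w\|_1\le k,\qquad\mathbb E_W\Big[V_t(W)\Big(1-\sum_{i\in W}w_i\Big)_+\Big]\le kb.$$

At the start of a pass, $\Lambda_t(A)\ge4kb$. Let $\nu$ be the probability measure with density $V_t(W)\mathbf 1_{W\cap A=\emptyset}/\Lambda_t(A)\le m$ with respect to the law of $W$. Put $\nu_i=\nu(i\in W)$, which vanishes for $i\in A$. By accuracy, the set $P$ of added indices contains every $i$ with $\nu_i\ge1/(4k)$, and all its elements satisfy $\nu_i\ge1/(6k)$.

The display above gives $\sum_iw_i\nu_i\ge3/4$. Indices outside $P$ contribute at most $1/4$ to this sum, so $\sum_{i\in P}w_i\ge1/2$. Different passes add disjoint sets, so there are at most $2k$ passes. In particular, the cap of $3k$ is never reached, and each loop ends with $\Lambda_t(A)\le6kb$.

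Finally, by Jensen's inequality,
$$
\frac{|P|}{6k}\le\mathbb E_\nu|W\cap P|\le\log\mathbb E_\nu e^{|W\cap P|}\le\log m+2\theta|P|.
$$
Since $2\theta\le1/(12k)$ and $\log m\le L$, we get $|P|\le12kL$. ∎

Fix a position $\circ$, whose record belongs to $S^{(j)}$, and let $B_\circ$ be its retention coin. The *transcript* consists of all other retention coins, all signs drawn in Step 2 of the main algorithm, and all stopping decisions.

**Lemma 7.** *Fix the sample, a finite horizon, and a rule choosing each query from the past transcript. For every event $\mathcal E$ on the transcript,*
$$
\mathbb P(\mathcal E\mid B_\circ=1)\le e^4\,\mathbb P(\mathcal E\mid B_\circ=0)+\delta_\circ,\qquad\text{where }\ \delta_\circ=10e^{-L}\mathbf 1_{j\le j_*}+e^{-L_j}.
$$

**Proof.** We refer to the two values of $B_\circ$ as worlds $0$ and $1$. Let $\Omega$ collect the randomness used for the estimates and inside `MAINTENANCE`, each use having its own pre-assigned independent supply. Given $\Omega$, the scores and estimates of either world are functions of the past transcript. Both versions can thus be evaluated along one transcript, and we distinguish them by superscripts.

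Given $\Omega$, the probability of a transcript is the product of:

- a factor for the retention coins, which is the same in both worlds;
- a factor $(2+Yu_t)/4$ for each sign $Y$ drawn in round $t$;
- for each growth stage, the probability of the observed stopping decisions for the sequence $(\hat\kappa_t)$.

Only two stages can have different factors in the two worlds. In stage $j$, the datasets differ at one index $i_0$. In stage $j-1$, if it is a growth stage, the datasets agree and one coin $B_t$ differs. It suffices to show that, in world $1$ and outside an event of probability $\delta_\circ$, each of these stages has likelihood ratio at most $e^2$.

*Maintenance stage.* Only one group is affected, so $|u^0_t-u^1_t|\le2/K$. Hence
$$\ell\sum_t(u_t^0-u_t^1)^2\le32\ell N_j^{-1/3}\le1/(4L_j).$$
By Lemma 11, the ratio is at most $e$ outside an event of probability $e^{-L_j}$.

*Growth stage: good events.* For each of the two datasets, put
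$$M_t(W,i)=\sum_{s\le t,\ s\ne\circ}(q/2-B_s)\Delta_s(W,i).$$
The coin $B_s$ is independent of the past and of $x_s$, and $\mathbb Ee^{-B_s\Delta}\le e^{-q\Delta/2}$ for $\Delta\in[0,1]$. So $\sum_i\mathbb E_We^{M_t(W,i)}$ is a non-negative supermartingale started at $N$. By Ville's inequality, it stays below $Ne^L$ with probability at least $1-e^{-L}$. In that case, for all $t$ and $i$,
$$
\mathbb E_W\big[M_t(W,i)_+\big]\le\log(1+Ne^L)\le2L.\tag{C.2}
$$
Outside an event of probability $4e^{-L}$, the following therefore hold together: (C.2) is true for both datasets, all estimates of both worlds are accurate, $|\zeta_0|\le8L$, and $|\zeta_t|\le16L$ for all $t$. We assume this below.

*Growth stage: stopping decisions.* We have $|\kappa^0_t-\kappa^1_t|\le1$. Indeed, if one coin differs, then $|V^0_t-V^1_t|\le1\le b$. If the record $i_0$ differs, then raising $w_{i_0}$ to $1$ costs at most $1$ and makes the objective independent of this record.

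Thus $|\hat\kappa_t^0-\hat\kappa_t^1|\le2$, and Lemma 12 bounds the ratio of the stopping factors by $e$. In an open round, $\hat\kappa_t^1\le54L$, so $\kappa_t^0,\kappa_t^1\le k$. Lemma 6 therefore applies in both worlds.

*Growth stage: scores.* After a stop, the scores of the two worlds agree. The other rounds split into at most $4k+1$ intervals, on each of which the pair $(A^0,A^1)$ used for the scores is constant. Fix such an interval, with last round $\tau$. Put $A^+=A^0\cup A^1\cup\{i_0\}$, omitting $i_0$ if the datasets agree. Then $\bar F(A^+,\cdot)$ is the same in both worlds. Also $|A^+|=O(L^3)$, so $(1-\theta)^{|A^+|}\ge1/2$.

Work in either world, with its set $A$. Let $A\subset A'\subset A^+$ and $i\in A^+\setminus A'$. Then
$$
\bar F(A',x)-\bar F(A'\cup\{i\},x)=\mathbb E_W\big[F^\gamma_{S_W}(x)-F^\gamma_{S_{W\setminus\{i\}}}(x)\,\big|\,W\cap A'=\emptyset\big].
$$
By the definitions of $V_t$ and $M_t$,
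$$\frac q2\sum_{t\le\tau}\Delta_t(W,i)\le V_{\tau-1}(W)+M_\tau(W,i)+2.$$
Jensen's inequality, Lemma 6 and (C.2) now give
$$
\sum_{t\le\tau}\big(\bar F(A',x_t)-\bar F(A'\cup\{i\},x_t)\big)^2\le\frac{4\gamma^2}q\big(\Lambda_{\tau-1}(A)+2L+2\big)\le\frac{28k\gamma^2b}q.
$$
In each world, go from $A$ to $A^+$ one index at a time and apply the triangle inequality in $\ell_2$. Sum over the intervals and add the estimation errors. By (C.1),
$$
\sum_t(u_t^0-u_t^1)^2=O\Big(k\cdot L^6\cdot\frac{k\gamma^2b}q+\frac1m\Big)=O(L^{-3}).
$$
Hence $\ell\sum_t(u^0_t-u^1_t)^2\le1/(4L)$. By Lemma 11, the signs contribute a ratio at most $e$, outside a further event of probability $e^{-L}$.

A growth stage thus has ratio at most $e^2$ outside an event of probability $5e^{-L}$. Averaging over $\Omega$ proves the lemma. ∎

**Proof of (Priv).** We may take the adversary to be deterministic. Let $\mathcal E_\circ$ be the event that $\mathcal E$ occurs and that the two candidates are submitted at position $\circ$.

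If $B_\circ=0$, the selected candidate affects only its own withheld answer. So $p=\mathbb P_\chi(\mathcal E_\circ\mid B_\circ=0)$ does not depend on $\chi$, and $\mathbb P_{1-\chi}(\mathcal E_\circ)\ge(1-q)p$. By Lemma 7 and the choice $q=\varepsilon/60$,
$$
\mathbb P_\chi(\mathcal E_\circ)\le(1-q+qe^4)\,p+\delta_\circ\le e^\varepsilon\,\mathbb P_{1-\chi}(\mathcal E_\circ)+\delta_\circ.
$$
The part of $\mathcal E$ on which no candidates are submitted has the same probability for both values of $\chi$. Summing over positions proves **(Priv)**, since
$$\sum_\circ\delta_\circ\le20N_{j_*}e^{-L}+e^{-L}\sum_jN_j^{-1}\le\delta.\qquad∎$$

### C.3 Accuracy

We analyse the *unmonitored run*, in which $A$ stays empty and no stage stops. With the same randomness, it coincides with the true run unless the monitor would act.

In this run, condition on the past and on the functions built at the start of stage $j$. The rounds of the stage are then i.i.d., and so are the records of $S^{(j+1)}$. Let $\eta_j(x)$ be the mean score at $x$, which is also the mean stored label at $x$. Norms and inner products are those of $L^2(D)$. By Hoeffding's inequality,
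$$
\mathbb P(\hat y_t\ne c(x_t)\mid x_t,u_t)\le\mathbf 1\{c(x_t)u_t\le1/2\}+e^{-L}.\tag{C.3}
$$
Put $\mathcal L_j=\mathbb E_D[1-c\,\eta_j]$ and $\mathcal L_{-1}=0$. By (C.3) and Markov's inequality, the error in stage $j$ is at most $2\mathcal L_j+e^{-L}$.

**Lemma 8.** *There is a numerical constant $C_2\ge1$, independent of $C_0$ and $C_1$, such that the following holds for each $j<j_*$. With probability at least $1-7e^{-4L/5}$, the monitor would not act in stage $j$, and*
$$\mathcal L_j\le C_2\big(\mathcal L_{j-1}+dL^2/r\big).$$

**Proof.** Conditionally on the start of the previous stage, $S=S^{(j)}$ has i.i.d. records. Each is non-empty with probability $q$, and a non-empty record has the wrong sign with probability $p\le2\mathcal L_{j-1}+e^{-L}$. For $j=0$, the same holds with $p=0$.

*Error.* By Lemma 2, $\eta_j=F_S^{\gamma\theta}$. Apply Lemma 10 with
$$\psi(U,(x,y))=1-c(x)F_U^{\gamma\theta L}(x),\qquad\psi(U,\bot)=0,$$
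and let $\mathcal B$ be the set of mislabelled records. By (3.1), we may take $a_0=CdL^2/(\gamma\theta L)$ and $a_1=12$. Since $\gamma\theta qN=r$, with probability at least $1-e^{-L}$,
$$
q\mathcal L_j\le C\big(qdL^2/r+qp+L/N\big).
$$
This gives the announced recursion, because $qN\ge r$ and $e^{-L}\le1/r$.

*Monitor.* Fix $i$, condition on the $i$-th record $z\ne\bot$, and let $W$ be random. Let $U$ consist of the other records, those outside $W$ being replaced by $\bot$. These $N-1$ records are i.i.d., each non-empty with probability $q\theta$, and $\Delta_t(W,i)\le I_z^\gamma(U,x_t)^2$.

Apply Lemma 10 with $\psi(U,(x,y))=I_z^{\gamma L}(U,x)^2$ and $\psi(U,\bot)=0$. By (3.3), we may take $a_0=3/(\gamma L)$ and $a_1=0$. Together with the thinning identity and Jensen's inequality, this gives, with probability at least $1-e^{-L}$,
$$
\mathbb E_{x\sim D}\,I_z^\gamma(U,x)^2\le\frac{3e^2}{\gamma\theta q(N-1)}\le\frac{45}r.
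$$
Given $S$ and $W$, the terms $B_t\Delta_t(W,i)$ are independent and lie in $[0,1]$. On the event above, the exponential of their sum has mean at most $e^{90qm/r}$. So their sum is at most $90qm/r+L\le b/2$ with probability at least $1-e^{-L}$.

A union bound over $i$ gives $\mathbb P(V_m(W)>b/2)\le2Ne^{-L}$. Since $V_m\le m$, Markov's inequality shows that $\Lambda_m(\emptyset)\le b$ with probability at least $1-4Nme^{-L}$.

On this event, $\kappa_t\le1$ and $\Lambda_t(\emptyset)\le b$ for all $t$. Outside a further event of probability $2e^{-L}$, all estimates are accurate, $|\zeta_0|\le8L$, and $|\zeta_t|\le16L$ for all $t$. There is then no stop and no pass. ∎

Choose $C_0=3+\log_2(2C_2)$. Since $j_*\le\log_2L$, on the events of Lemma 8,
$$
\mathcal L_j\le(2C_2)^{j+1}\,dL^2/r\le\alpha/L\qquad\text{for all }j<j_*.
$$
The error is therefore at most $\alpha$ in every growth stage. Moreover, $\|\eta_{j_*-1}-c\|^2\le2\mathcal L_{j_*-1}\le\alpha/10$.

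**Lemma 9.** *For each $j\ge j_*$, with probability at least $1-e^{-L_j}$,*
$$
\|\eta_j-c\|^2\le\|\eta_{j-1}-c\|^2+C\sqrt d\,q^{-1}N_j^{-1/18}.
$$

**Proof.** Write $\eta=\eta_{j-1}$ and consider one group. Given $g_{a-1}$, the relabelled records of the $a$-th batch are i.i.d., with mean label $(\eta-g_{a-1})/3$. Add one more independent record and take expectations in (3.2). By exchangeability,
$$
\mathbb E\langle\eta-g_{a-1},\,c-h_a\rangle\le\frac{C\sqrt d\log J}{q\sqrt J}.
$$
The update rule gives
$$
\|\eta-g_a\|^2\le\|\eta-g_{a-1}\|^2-\frac2{\sqrt J}\langle\eta-g_{a-1},\,h_a-g_{a-1}\rangle+\frac4J.
$$
Summing over $a$ and using $\|\eta\|\le1$, we get
$$\frac1J\sum_a\langle\eta-g_{a-1},\,h_a-g_{a-1}\rangle\le\frac3{\sqrt J}.$$
For any function $g$,
$$
\|g-c\|^2=\|\eta-c\|^2-\|\eta-g\|^2+2\langle\eta-g,\,c-g\rangle.
$$
Apply this identity to each $g_{a-1}$, average over $a$, and use convexity. The two bounds above yield
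$$\mathbb E\|\bar g-c\|^2\le\|\eta-c\|^2+C\sqrt d\,q^{-1}J^{-1/3}.$$
Finally, $\|\eta_j-c\|^2$ is at most the average of $K$ independent copies of $\|\bar g-c\|^2\in[0,4]$. By Hoeffding's inequality, this average exceeds its mean by more than $3\sqrt{L_j/K}\le N_j^{-1/18}$ with probability at most $e^{-L_j}$. ∎

The increments in Lemma 9 decrease geometrically. Since $N_{j_*}\ge N_*^{18}$, their sum is at most $C\sqrt d/(qN_*)\le\alpha/10$. Hence $\|\eta_j-c\|^2\le\alpha/5$ for all $j\ge j_*$. In these stages $u_t=\eta_j(x_t)$, so (C.3) bounds the error by $4\alpha/5+e^{-L}\le\alpha$.

The total failure probability is at most $7j_*e^{-4L/5}+\sum_je^{-L_j}\le\beta$. This proves **(Acc)**.

### C.4 Running Time

Evaluating $f_R(x)$ takes two oracle calls, so a maintenance stage runs in time polynomial in its length.

In a growth stage, $N$, $m$, $L$ and $1/\gamma$ are at most $n^{35}$. The quantities $F^\gamma_{S_W}(x)$ and $\bar F(A,x)$ are means of $f_R(x)$ for random sequences $R$ that are easy to sample. Averaging polynomially many copies estimates them to any inverse polynomial precision, with exponentially small failure probability. This yields estimates of $V_t(W)\in[0,m]$ and, by sampling $W$, of $\Lambda_t(A)$ and $\Lambda_t(A;i)$.

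The integrand in $\kappa_t$ is bounded by $m$ and is $mN$-Lipschitz in $w$ for the supremum norm. Apply Hoeffding's inequality on a grid of $e^{O(NL)}$ points. It shows that polynomially many draws of $W$ approximate the objective uniformly within $1/m$, with the required probability. Minimizing the empirical objective is a linear program of polynomial size. This completes the proof of Theorem 3.

## Appendix D. Probabilistic Inequalities

The first lemma turns a leave-one-out bound into a high-probability bound for a subsampled quantity.

**Lemma 10.** *Let $Z,Z_1,Z_2,\dots$ be i.i.d., let $2\le L\le N$ be integers, and let $\psi(U,z)\ge0$ be invariant under permutations of $U$. Suppose that, for some set $\mathcal B$, every sequence $U$ of at most $N+L$ possible values satisfies*
$$\sum_i\psi(U_{-i},U_i)\le a_0+a_1\,\#\{i:U_i\in\mathcal B\}.$$
*Put $\Psi(U,z)=\mathbb E_W\psi(U_W,z)$, where $W$ is a $(1/L)$-subset, and let $S=(Z_1,\dots,Z_N)$. With probability at least $1-e^{-L}$,*
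$$
\mathbb E_Z\Psi(S,Z)\le\frac{e^2}N\Big(La_0+a_1\big(2N\,\mathbb P(Z\in\mathcal B)+L\big)\Big).
$$

**Proof.** Let $X=\mathbb E_Z\Psi(S,Z)$, $S^+=(Z_1,\dots,Z_{N+L})$ and $\Psi_i=\Psi(S^+_{-i},Z_i)$. For $i>N$, the random subset avoids the other $L-1$ added indices with probability at least $1/e$. Hence $\Psi(S,Z_i)\le e\Psi_i$. By exchangeability,
$$
\mathbb EX^L=\mathbb E\prod_{i=N+1}^{N+L}\Psi(S,Z_i)\le\Big(\frac eN\Big)^L\,\mathbb E\Big(\sum_i\Psi_i\Big)^L.
$$
Let $Q$ count the terms of $S^+$ that lie in $\mathcal B$. Then
$$\sum_i\Psi_i=L\,\mathbb E_W\sum_{i\in W}\psi(S^+_{W\setminus\{i\}},Z_i)\le La_0+a_1Q.$$
A binomial variable satisfies $\mathbb EQ^l\le\mathbb EQ\cdot\mathbb E(Q+1)^{l-1}$, so $\|Q\|_L\le\mathbb EQ+L$ by induction. The claim follows from $\mathbb P(X>e\|X\|_L)\le e^{-L}$. ∎

**Lemma 11.** *Let $Y_1,\dots,Y_T$ be signs, and let $u_s,u'_s\in[-1,1]$ be predictable. Suppose that $Y_s$ has conditional mean $u_s/2$. For $\lambda\ge1$, the probability that both*
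$$\sum_s(u_s-u'_s)^2\le\frac1{4\lambda}\qquad\text{and}\qquad\prod_s\frac{2+Y_su_s}{2+Y_su'_s}>e$$
*hold is at most $e^{-\lambda}$.*

**Proof.** Let $\xi_s$ be the logarithm of the $s$-th ratio and let $d_s=|u_s-u'_s|$. Then $|\xi_s|\le d_s$. The conditional mean of $\xi_s$ is a Kullback–Leibler divergence, which is at most the corresponding $\chi^2$-divergence and hence at most $d_s^2$. By Hoeffding's lemma,
$$\mathbb E\exp\Big(2\lambda\sum_s\xi_s-2\lambda(1+\lambda)\sum_sd_s^2\Big)\le1.$$
So $\sum_s\xi_s\le(1+\lambda)\sum_sd_s^2+1/2$ with probability at least $1-e^{-\lambda}$. ∎

The last lemma is the sparse vector bound [12, Theorem 3.23], rescaled to sensitivity $2$.

**Lemma 12.** *Let $\zeta_0\sim\mathrm{Lap}(4)$ and $\zeta_1,\zeta_2,\ldots\sim\mathrm{Lap}(8)$ be independent. For a real sequence $(\kappa_t)$ and a threshold $a$, let $\tau$ be the first $t$ such that $\kappa_t+\zeta_t\ge a+\zeta_0$. If every $\kappa_t$ is changed by at most $2$, then each of the probabilities $\mathbb P(\tau=t)$ and $\mathbb P(\tau>t)$ changes by a factor at most $e$.*
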